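# Networked Federated Learning in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized total variation (GTV) minimization trains one model per node of a network and pools the data of nodes that form a cluster. We ask how much communication this takes when the clusters are unknown. Standard guarantees need polynomially many rounds in the network size $N$ before every node is accurate.

We give a message passing algorithm for the Euclidean (network Lasso) penalty that needs polylogarithmically many. Suppose the clusters of the solution are separated and have spectral gap $\gamma$, and let $\kappa$ be a condition number. The algorithm identifies all clusters exactly in $\tilde O(\kappa^3/\gamma)$ rounds. It then converges at the optimal rate of an oracle that knows them. The bound is independent of the model dimension and requires no slack in any network flow condition. It follows from an oracle inequality that also covers solutions without exact clusters.

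We also determine the worst-case exponent of the usual primal-dual method on such problems. It needs $O(\log N)$ rounds when the flows inside clusters use less than a fraction $2\sqrt2/3$ of the edge capacities. Above this threshold it needs polynomially many, with an exponent that tends to one.

## 1 Introduction

Phones, sensors and hospitals each hold a small dataset, and a known network often indicates which of these datasets are alike. SarcheshmehPour, Tian, Zhang and Jung [1] proposed GTV minimization as a principle for federated learning (FL) in this setting. Their benchmark is an oracle that knows the clusters of the network and trains one model for each.

The analysis in [1, 2] compares the *exact solution* of GTV minimization with this oracle. The oracle has a second advantage: it communicates very little. If the clusters are well connected, a logarithmic number of rounds lets it aggregate all data of a cluster. A convergence analysis that reflects the cluster structure is left open in [1, Sec. 6].

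This paper shows that, for well-connected and separated clusters, not knowing the clusters costs only an additive polylogarithmic number of rounds. A new algorithm is needed for this, because the primal-dual method of [1] can be exponentially slower.

### 1.1 Related Work

Network Lasso is usually solved by splitting methods [1, 3, 4]. For strongly convex losses, acceleration bounds the Euclidean error after $k$ rounds by $O(\sqrt N/k)$ [5]. This guarantees constant accuracy at every node only after order $\sqrt N$ rounds. Lower bounds on chain graphs [6] show that fast convergence requires some structure.

Linear rates are known in other forms. Local results [7, 8] apply once the iterates are near the solution, and identification in [8] requires a nondegeneracy condition. The global error bound in [9] has a constant that is not expressed through the clusters. The explicit bounds in [10] concern linear programs and are polynomial in the problem size. We know of no published polylogarithmic round bound for vector-valued network Lasso. For a single known cluster, the optimal number of rounds was found in [11].

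Several ingredients come from elsewhere. Our repair step adapts Sherman's area-convex regularizer [12, 13] and combines it with a potential of the kind used in parameter-free online learning [14]. Linear convergence under quadratic growth is standard [15]. In Section 5, the test function follows the theory of $L^p$-dissipativity [16], and the hard instance is in the spirit of De Giorgi's counterexample for elliptic systems [17].

### 1.2 Contribution

- We give a distributed algorithm that competes with every well-clustered networked model after $\tilde O(\kappa^3/\gamma)$ rounds (Theorem 1). Its principle is that wrongly guessed edges cause errors that are small in $\ell_1$, and that such errors can be repaired locally at low cost.
- We deduce exact cluster identification, followed by convergence at the oracle rate (Theorem 2). No nondegeneracy condition is needed, and nodes without data are allowed.
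- We determine the exact worst-case exponent of the primal-dual method of [1] as a function of the load on the clusters (Theorem 3).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $h^*$ for the convex conjugate of $h$. We set $\operatorname{sgn}v=v/|v|$ and $\operatorname{sgn}0=0$.

## 2 Problem Formulation

The empirical graph $(\mathcal V,\mathcal E)$ has edge weights $A_e>0$ and no isolated nodes. Let $d_i=\sum_jA_{ij}$. We scale the weights so that $\min_id_i=1$, and put $N=\sum_id_i$. Each edge has an arbitrary orientation, and $(Dw)_e=w_{e_+}-w_{e_-}$.

In one *round*, each node sends a constant number of vectors in $\mathbb R^n$ and scalars to each neighbour. As in [1], a node may minimize its local loss plus a simple convex term.

### 2.1 Networked Models

Node $i$ has weights $w_i\in\mathbb R^n$ and a local loss $L_i$. Nodes outside the training set have $L_i=0$. We use

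$$\langle w,v\rangle=\sum_id_i\,w_i\cdot v_i,\qquad \|w\|^2=\langle w,w\rangle,\qquad \|w\|_1=\sum_id_i|w_i|.$$

Note that $\sum_eA_e|(Dw)_e|^2\le2\|w\|^2$.

A partition $\mathcal P$ of $\mathcal V$ into clusters has boundary edges $\partial\mathcal P$ and inner edges $\mathcal I=\mathcal E\setminus\partial\mathcal P$. Let $\Pi$ replace each $w_i$ by the $d$-weighted average over its cluster. For $\gamma\in(0,1]$, we call $\mathcal P$ *$\gamma$-connected* if

$$\gamma\|w-\Pi w\|^2\le\tfrac12\sum_{e\in\mathcal I}A_e|(Dw)_e|^2\quad\text{for all }w.\tag{1}$$

This says that each cluster has spectral gap at least $\gamma$. Singleton clusters are allowed.

### 2.2 Generalized Total Variation Minimization

For $\mathcal S\subseteq\mathcal E$, let $\mathrm{TV}_{\mathcal S}(w)=\sum_{e\in\mathcal S}A_e|(Dw)_e|$. For $\lambda>0$ we minimize

$$F(w)=f(w)+\lambda\,\mathrm{TV}_{\mathcal E}(w),\qquad f(w)=\sum_iL_i(w_i).$$

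Let $\hat w$ be a minimizer and $\delta(w)=F(w)-F(\hat w)$. For convex differentiable losses, optimality means that there is a flow $\hat u$ with

$$\nabla L_i(\hat w_i)+(D^T\hat u)_i=0,\qquad |\hat u_e|\le\lambda A_e,\qquad \hat u_e\cdot(D\hat w)_e=\lambda A_e|(D\hat w)_e|.\tag{2}$$

In particular, $|\nabla L_i(\hat w_i)|\le\lambda d_i$.

## 3 Networked Federated Learning Algorithm

The algorithm receives $N$, the constants $\beta,\mu$ of Assumption 1 below, a separation scale $\Delta>0$, a gap $\gamma$, a bound $\Gamma\ge\delta(0)$ and a target $0<\varepsilon\le\Gamma$. It receives no partition. Set

$$\kappa=\frac{\beta+4\lambda/\Delta}{\mu},\quad \alpha=\frac1{8\kappa},\quad J=\Big\lceil16\kappa\ln\frac\Gamma\varepsilon\Big\rceil,\quad t=\Big\lceil\frac1\gamma\ln\Big(2+\frac{N\mu\Delta^2}{\varepsilon}\Big)\Big\rceil,$$

$$\eta=\frac1{60000\,\kappa^2t},\qquad \omega=\frac{\varepsilon}{1600\,\kappa\lambda N},\qquad T=\Big\lceil\frac1\eta\ln\frac{3N\Gamma}{\eta\varepsilon}\Big\rceil .$$

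One round of gossip over an edge set $\mathcal S$ applies

$$(P_{\mathcal S}g)_i=g_i-\frac1{2d_i}\sum_{j:\{i,j\}\in\mathcal S}A_{ij}(g_i-g_j).$$

This operator is self-adjoint, positive semidefinite and Markov. It therefore does not increase $\|\cdot\|$, $\|\cdot\|_1$ or $\max_i|\cdot|$.

> **Algorithm 1 (Guess, Average, Repair).** Start from $w=0$ and repeat $J$ times:
>
> 1. Guess the inner edges: $\mathcal S:=\{e:|(Dw)_e|\le\Delta/2\}$.
> 2. Set $g_i:=w_i-\frac{8}{\mu d_i}\Big(\nabla L_i(w_i)+\lambda\sum_{j:\{i,j\}\in\mathcal E\setminus\mathcal S}A_{ij}\operatorname{sgn}(w_i-w_j)\Big)$.
> 3. Average: $v:=(1-\alpha)w+\alpha P_{\mathcal S}^{\,t}g$.
> 4. Set $w:=\mathrm{Repair}(v)$.

The repair step uses one *term* $k$ for each edge and each node.

- For an edge $k$, let $a_k=\lambda A_k$, $B_kw=(Dw)_k$ and $h_k=|\cdot|$.
- For a node $k=i$, let $a_k=2\lambda d_i$, $B_kw=w_i$ and $h_k(x)=\min_y\{L_i(y)/a_k+|x-y|\}$.

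The last minimum is attained because $|\nabla L_i(\hat w_i)|\le\lambda d_i$. Let $y_i(x)$ be a minimizer. Every $h_k$ is convex and 1-Lipschitz, so $h_k^*=\infty$ outside the unit ball.

Write $k\sim i$ if $w_i$ occurs in $B_kw$, and let $s_{ki}=\pm1$ be its sign there. Since $\sum_{k\sim i}a_k=3\lambda d_i$, the expression $\operatorname{av}_i[\,\cdot\,]=\sum_{k\sim i}\frac{a_k}{3\lambda d_i}[\,\cdot\,]$ is an average.

The state consists of vectors $\xi_i$ at the nodes and $Y_k$ at the terms. At step $r$, a trial family $u=(u_k)$ with $|u_k|\le1$ determines

$$\begin{aligned}
\xi_i'&=\xi_i-\operatorname{av}_i[s_{ki}u_k],& q_i&=\operatorname{av}_i[\,|u_k|^2/2\,],\\
m_i&=\omega T e^{-\eta r-q_i/8}\cosh(|\xi_i'|/8),& x_i&=m_i\tanh(|\xi_i'|/8)\operatorname{sgn}\xi_i',\\
m_k&=\textstyle\sum_{i:\,k\sim i}m_i,& Y_k'&=Y_k+B_k(v+x),
\end{aligned}\tag{3}$$

and the response

$$\mathcal R(u)_k=\operatorname*{argmax}_p\ \big\{p\cdot Y_k'-r\,h_k^*(p)-m_k|p|^2/2\big\}.\tag{4}$$

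On an edge, (4) clips $Y_k'/m_k$ to the unit ball. At a node, it is dual to minimizing the local loss plus a Huber term. One evaluation of $\mathcal R$ takes one round, in which node $i$ sends $v_i+x_i$ and $m_i$.

> **Algorithm 2 (Repair).** Given $v$, start from $\xi=0$ and $Y=0$. For $r=1,\dots,T$:
>
> 1. Start from $u=0$ and apply $u:=\mathcal R(u)$ a total of $\lceil\log_2(1/\eta)\rceil$ times.
> 2. Evaluate (3) at this $u$, and set $\xi:=\xi'$, $Y:=Y'$ and $x^r:=x$.
>
> Node $i$ returns $y_i(v_i+\bar x_i)$, where $\bar x=\frac1T\sum_rx^r$.

## 4 Computational Aspects

**Assumption 1 (Smoothness and Growth).** *Each $L_i$ is convex with a $\beta d_i$-Lipschitz gradient. There is $\mu>0$ such that $\delta(w)\ge\frac\mu2\|w-\hat w\|^2$ for all $w$.*

Adding a constant vector to $\hat w$ shows that $\mu\le\beta$, so $\kappa\ge1$. The growth condition holds if each $L_i$ is $\mu d_i$-strongly convex. Appendix B treats the case where only the pooled loss of each cluster is strongly convex.

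Let $w^\circ$ be constant on the clusters of a partition $\mathcal P$. Call a boundary edge *ambiguous* if $|(Dw^\circ)_e|<\Delta$, and define

$$X(\mathcal P,w^\circ)=\delta(w^\circ)+\mu\Delta^2\sum_{e\text{ ambiguous}}A_e .$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses*

$$O\!\left(\frac{\kappa^3}{\gamma}\,\ln^4\frac{2\kappa N(\Gamma+\mu\Delta^2)}{\gamma\varepsilon}\right)$$

*rounds, with an absolute implied constant. Its output satisfies*

$$\delta(w)\le3X(\mathcal P,w^\circ)+2\varepsilon$$

*for every $\gamma$-connected partition $\mathcal P$ and every $w^\circ$ constant on its clusters with $X(\mathcal P,w^\circ)\le\Gamma$.*

The strongest consequence arises when the solution itself is clustered.

**Assumption 2 (Clustering).** *The solution $\hat w$ is constant on the clusters of a $\gamma$-connected partition $\mathcal P$, and $|(D\hat w)_e|\ge\Delta$ for all $e\in\partial\mathcal P$.*

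This is the situation that recovery theorems such as those in [2, 18] aim to guarantee. We need none of their sufficient conditions. In particular, every flow satisfying (2) may saturate inner edges.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Gamma\ge\max\{\delta(0),\mu\Delta^2\}$. Suppose the nodes have distinct identifiers and know a bound $H\ge1$ on the hop diameters of the subgraphs induced by the clusters. After*

$$O\!\left(\frac{\kappa^3}{\gamma}\ln^4\frac{2\kappa N\Gamma}{\gamma\mu\Delta^2}\right)$$

*rounds, every node knows exactly which neighbours lie in its cluster. For any $0<\epsilon\le\Delta/2$, a further*

$$O\big(H\sqrt\kappa\,\ln(\Delta/\epsilon)\big)$$

*rounds give $\max_i|w_i-\hat w_i|\le\epsilon$.*

Neither bound involves the model dimension, the number of clusters or the diameter of the whole graph.

The second bound is optimal in the worst case among black-box first-order methods, even if they know the clusters. On a path, and in unbounded dimension, such methods need $\Omega(H\sqrt{\beta/\mu}\ln(1/\epsilon))$ rounds to train one common model [11, Thm. 2 and Cor. 2]. This is GTV minimization with a large $\lambda$ and one cluster. There we may take $\Delta=\lambda/\beta$, so that $\kappa=5\beta/\mu$.

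## 5 Comparison with the Primal-Dual Method

Let $\deg_i$ be the number of neighbours of node $i$. Let $\operatorname{clip}$ project each $u_e$ onto the ball of radius $\lambda A_e$. A primal-dual step $\mathcal T_\tau(w,u)=(w^+,u^+)$ is

$$\begin{aligned}
w_i^+&=\operatorname*{argmin}_y\ \Big\{L_i(y)+(D^Tu)_i\cdot y+\frac{\deg_i}{2\tau}|y-w_i|^2\Big\},\\
u^+&=\operatorname{clip}\Big(u+\frac1{2\tau}D(2w^+-w)\Big).
\end{aligned}$$

The method of [1] iterates $\mathcal T_1$ from $(0,0)$.

Call an instance *$K$-bounded* if it satisfies Assumption 2 and the following:

- All $\deg_i\le K$, and all of $A_e,\lambda,\gamma,\Delta$ lie in $[1/K,K]$.
- Each $L_i$ is $1/K$-strongly convex with a $K$-Lipschitz gradient.
- All $|\hat w_i|\le KN$.

An instance has *load at most $\theta$* if some flow in (2) has $|\hat u_e|\le\theta\lambda A_e$ on all inner edges. Define

$$\rho(\theta)=\frac{1-3\sqrt{1-\theta^2}}{1+\sqrt{1-\theta^2}}.$$

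This function increases, vanishes at $\theta=2\sqrt2/3$, and tends to one as $\theta\to1$. Below, *error* means $\max_i|w_i-\hat w_i|$.

**Theorem 3.** *Fix $0<\theta<1$.*

*(a) Let $\rho\ge0$ and $\rho>\rho(\theta)$. On every $K$-bounded instance with load at most $\theta$, the method of [1] reaches error $\epsilon\le1$ in $O(N^\rho\ln(N/\epsilon))$ iterations. The constant depends only on $K,\theta,\rho$.*

*(b) Let $0<\rho<\rho(\theta)$. There are $K,c>0$ and arbitrarily large $K$-bounded instances with $n=2$, one cluster and load at most $\theta$, on which its error is at least $c$ throughout the first $cN^\rho$ iterations.*

*(c) There are also such instances, with quadratic losses and a starting point $z_0$, on which averaging and restarts do not remove the polynomial dependence. For every $\tau>0$, every sequence with $z_{k+1}\in\operatorname{conv}\{z_j,\mathcal T_\tau z_j:j\le k\}$ has error at least $c$ for $k\le cN^{\rho/2}$.*

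On $K$-bounded instances we have $H=O(\log N)$ and can take $\Gamma=O(N^3)$. Theorem 2 therefore solves all of them, at any load, in $O(\log^4N+\log N\log(1/\epsilon))$ rounds.

## 6 Conclusion

When GTV minimization produces well-connected and separated clusters, message passing can find them in polylogarithmically many rounds and then proceed as fast as a cluster-aware oracle. The primal-dual method achieves logarithmic complexity below the load $2\sqrt2/3$ and fails to do so above it.

Our identification phase is nearly linear in the mixing time of the clusters. We do not claim that its factor $\kappa^3/\gamma$ is optimal. The numerical constants were chosen for a short proof, and we report no experiments. We also assume exact local computations and known bounds on the problem parameters.

## A Proofs of Theorems 1 and 2

We first show that the repair step competes with every point near its input in $\ell_1$. We then show that its input is near a point with a smaller objective value.

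### Step 1. Errors in $\ell_1$ are cheap

**Lemma 1.** *For all $v,z$ with $\max_i|z_i-v_i|\le\omega e^{\eta T}$,*

$$F(\mathrm{Repair}(v))\le F(z)+51\lambda\eta\|z-v\|_1+24\lambda N\omega .$$

*Proof.* Put $\tilde F(w)=\sum_ka_kh_k(B_kw)$. Taking $y=x$ in the node terms gives $\tilde F\le F$. Since $\lambda\mathrm{TV}_{\mathcal E}$ is $\lambda d_i$-Lipschitz in $w_i$, we also have $F\big((y_i(w_i))_i\big)\le\tilde F(w)$. It therefore suffices to bound $\tilde F(v+\bar x)-\tilde F(z)$.

*The inner loop contracts.* Move $u$ along a segment at speed at most one in the norm $\max_k|u_k|$. Then $\xi_i'$ and $q_i$ have speed at most one. The Jacobian of $\xi\mapsto\sinh(|\xi|/8)\operatorname{sgn}\xi$ has norm at most $\cosh(|\xi|/8)/8$. Hence $m_i$ and $x_i$ have speed at most $m_i/4$. Consequently $m_k$ and $Y_k'$ have speed at most $m_k/4$.

By monotonicity of $\partial h_k^*$, the maximizers $p,\tilde p$ in (4) for data $(Y,m)$ and $(\tilde Y,\tilde m)$ satisfy

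$$m|p-\tilde p|\le|Y-\tilde Y|+|m-\tilde m|.$$

Thus $\mathcal R$ is a $\frac12$-contraction. If $u^r$ is the trial accepted at step $r$ and $p^r=\mathcal R(u^r)$, then

$$\max_k|p_k^r-u_k^r|\le\eta.\tag{5}$$

*A potential.* Superscripts denote accepted values, with $p^0=u^0=0$, $q^0=0$ and $m_i^0=\omega T$. Define $e_k^0=0$ and

$$e_k^r=p_k^r\cdot Y_k^r-r\,h_k^*(p_k^r),\qquad \Phi_r=\sum_ka_ke_k^r+24\lambda\sum_id_im_i^r .$$

The objective (4) at step $r-1$ is $m_k^{r-1}$-strongly concave and is maximized at $p_k^{r-1}$. For $r=1$ we read this objective as $-m_k^0|p|^2/2$. Evaluating it at $p_k^r$ gives

$$e_k^r-e_k^{r-1}\le p_k^r\cdot B_k(v+x^r)-h_k^*(p_k^r)+\frac{m_k^{r-1}}2\Big(|p_k^r|^2-|p_k^{r-1}|^2-|p_k^r-p_k^{r-1}|^2\Big).$$

Put $\zeta=z-v$. By Fenchel's inequality, the first two terms on the right total at most $h_k(B_kz)+p_k^r\cdot B_k(x^r-\zeta)$.

Let $\sigma_i=\frac12\operatorname{av}_i[|p_k^r|^2-|p_k^{r-1}|^2]$. Then $|\sigma_i|\le\frac12$ and $\sigma_i^2\le\operatorname{av}_i[|p_k^r-p_k^{r-1}|^2]$. Sum over $k$, using (5) and $|x_i^r|\le m_i^r$:

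$$\begin{aligned}
\sum_ka_k(e_k^r-e_k^{r-1})\le\tilde F(z)+3\lambda\sum_id_i\Big[&(\xi_i^r-\xi_i^{r-1})\cdot(\zeta_i-x_i^r)+\eta|\zeta_i|\\
&+\eta m_i^r+m_i^{r-1}(\sigma_i-\sigma_i^2/2)\Big].
\end{aligned}\tag{6}$$

Next let $m_i'=m_i^{r-1}\exp(-\eta-(q_i^r-q_i^{r-1})/8)$. This is $m_i^r$ with $\xi_i^{r-1}$ in place of $\xi_i^r$. Convexity of $\cosh(|\cdot|/8)$ and $|\xi_i^r-\xi_i^{r-1}|\le1$ give

$$8(m_i^r-m_i')\le x_i^r\cdot(\xi_i^r-\xi_i^{r-1}),\qquad m_i^r\le2m_i'.$$

By (5), $q_i^r-q_i^{r-1}\ge\sigma_i-2\eta$. Therefore

$$8m_i'+\eta m_i^r\le8e^{\eta/4}m_i'\le8e^{-\sigma_i/8}m_i^{r-1}\le m_i^{r-1}(8-\sigma_i+\sigma_i^2/8).$$

Combining these inequalities with (6) yields

$$\Phi_r-\Phi_{r-1}\le\tilde F(z)+3\lambda\sum_id_i\big[(\xi_i^r-\xi_i^{r-1})\cdot\zeta_i+\eta|\zeta_i|\big].\tag{7}$$

*Summation.* Testing (4) at step $T$ with a subgradient of $h_k$ at $Y_k^T/T=B_k(v+\bar x)$ shows that $e_k^T\ge Th_k(B_k(v+\bar x))-m_k^T/2$. Also $\Phi_0=24\lambda N\omega T$. Summing (7) gives

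$$T\big(\tilde F(v+\bar x)-\tilde F(z)\big)\le24\lambda N\omega T+3\lambda\sum_id_i\Big[\eta T|\zeta_i|+|\xi_i^T||\zeta_i|-\tfrac{15}2m_i^T\Big].$$

If $|\xi_i^T|\le16\eta T$, the bracket is at most $17\eta T|\zeta_i|$. Otherwise (3) and $|\xi_i^T|\le T$ give

$$\tfrac{15}2m_i^T\ge\omega Te^{\eta T}\ge T|\zeta_i|\ge|\xi_i^T||\zeta_i|,$$

and the same bound holds. Dividing by $T$ proves the lemma. ∎

### Step 2. Wrong guesses cause small errors in $\ell_1$

Fix $\mathcal P$ and $w^\circ$ as in Theorem 1, and write $X=X(\mathcal P,w^\circ)$.

**Lemma 2.** *Let $v$ be computed from $w$ by lines 1–3 of Algorithm 1, and put $Z=\delta(w)+X+\varepsilon$. There is $z$ with*

$$\delta(z)\le(1-\alpha)\delta(w)+\alpha X+\frac{\alpha Z}4,\qquad \|z-v\|_1\le\frac{70\,tZ}{\mu\Delta}.$$

*Proof.* We repeatedly use $\lambda/\mu\le\kappa\Delta/4$. Assumption 1 gives

$$\|w-w^\circ\|^2\le4\big(\delta(w)+\delta(w^\circ)\big)/\mu\le4Z/\mu.\tag{8}$$

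Let $\mathcal B=\mathcal S\triangle\mathcal I$ be the set of wrongly guessed edges, and let $s$ be its total weight. Each edge of $\mathcal B$ is ambiguous or satisfies $|D(w-w^\circ)_e|\ge\Delta/2$. Edges of the second kind have total weight at most $8\|w-w^\circ\|^2/\Delta^2$. The first inequality in (8) therefore gives

$$s\le\frac{32Z}{\mu\Delta^2}.\tag{9}$$

*The oracle step.* Let $f_{\mathcal S}=f+\lambda\mathrm{TV}_{\mathcal E\setminus\mathcal S}$. Its gradient at $w$ with respect to $\langle\cdot,\cdot\rangle$ is $G=\mu(w-g)/8$. Apply $|a+b|\le|a|+b\cdot\operatorname{sgn}a+|b|^2/(2|a|)$ to the edges outside $\mathcal S$. For every $y$ we obtain

$$f_{\mathcal S}(w+y)\le f_{\mathcal S}(w)+\langle G,y\rangle+\frac{\kappa\mu}2\|y\|^2.$$

Among vectors constant on the clusters, let $c$ minimize

$$Q(c)=\langle G,c-w\rangle+\frac\mu{16}\|c-w\|^2+\lambda\mathrm{TV}_{\mathcal S}(c).$$

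Put $z=(1-\alpha)w+\alpha c$. Using $\alpha\kappa=1/8$, convexity and $Q(c)\le Q(w^\circ)$, we find

$$\begin{aligned}
F(z)&\le f_{\mathcal S}(w)+(1-\alpha)\lambda\mathrm{TV}_{\mathcal S}(w)+\alpha Q(c)\\
&\le(1-\alpha)F(w)+\alpha F(w^\circ)+\frac{\alpha\mu}{16}\|w-w^\circ\|^2.
\end{aligned}$$

With (8), this proves the first claim.

For the second claim, note that $v-z=\alpha(P_{\mathcal S}^tg-c)$. We pass from $c$ to $\Pi g$, then to $P_{\mathcal I}^tg$, and finally to $P_{\mathcal S}^tg$.

*From $c$ to $\Pi g$.* On cluster-constant vectors, $\mathrm{TV}_{\mathcal S}$ involves only $\mathcal S\cap\partial\mathcal P\subseteq\mathcal B$. Optimality of $c$ gives $c=\Pi g-\frac8\mu\Pi q$. Here $q_i=(D^Tu)_i/d_i$ for a flow $u$ supported on $\mathcal B$ with $|u_e|\le\lambda A_e$. Hence

$$\|c-\Pi g\|_1\le\frac{16\lambda s}\mu\le\frac{128\kappa Z}{\mu\Delta}.\tag{10}$$

*From $\Pi g$ to $P_{\mathcal I}^tg$.* Write $g=w^\circ+y+b$, where

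$$y_i=w_i-w_i^\circ-\frac8{\mu d_i}\big(\nabla L_i(w_i)-\nabla L_i(\hat w_i)\big).$$

By (2), $|b_i|\le16\lambda/\mu\le4\kappa\Delta$. Optimality of $\hat w$ and smoothness imply

$$\delta(w)\ge f(w)-f(\hat w)-\nabla f(\hat w)\cdot(w-\hat w)\ge\sum_i\frac{|\nabla L_i(w_i)-\nabla L_i(\hat w_i)|^2}{2\beta d_i}.$$

With (8), this gives $\|y\|\le14\sqrt{\kappa Z/\mu}$. Now (1), Cauchy–Schwarz and the choice of $t$ yield

$$\begin{aligned}
\|P_{\mathcal I}^tg-\Pi g\|_1&\le\sqrt N e^{-\gamma t}\|y+b\|\\
&\le\frac{7\kappa Z}{\mu\Delta}+11\kappa\Delta Ne^{-\gamma t}\le\frac{18\kappa Z}{\mu\Delta}.
\end{aligned}\tag{11}$$

The middle step uses $14\sqrt{N\kappa Z/\mu}\le7\kappa Z/(\mu\Delta)+7\Delta N$.

*From $P_{\mathcal I}^tg$ to $P_{\mathcal S}^tg$.* We have

$$P_{\mathcal S}^t-P_{\mathcal I}^t=\sum_{r<t}P_{\mathcal S}^{t-1-r}(P_{\mathcal S}-P_{\mathcal I})P_{\mathcal I}^r,\qquad \|(P_{\mathcal S}-P_{\mathcal I})x\|_1\le\mathrm{TV}_{\mathcal B}(x).$$

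Moreover, $P_{\mathcal I}^rg=w^\circ+P_{\mathcal I}^ry+P_{\mathcal I}^rb$. On $\mathcal B$ we have $|(Dw^\circ)_e|\le\Delta/2+|D(w-w^\circ)_e|$. Since $\mathrm{TV}_{\mathcal B}(x)\le\sqrt{2s}\,\|x\|$, it follows from (8) and (9) that

$$\mathrm{TV}_{\mathcal B}(P_{\mathcal I}^rg)\le s\Big(\frac\Delta2+8\kappa\Delta\Big)+\sqrt{2s}\,\big(\|w-w^\circ\|+\|y\|\big)\le\frac{(272+128)\kappa Z}{\mu\Delta}.$$

Thus $\|P_{\mathcal S}^tg-P_{\mathcal I}^tg\|_1\le400t\kappa Z/(\mu\Delta)$. Add (10) and (11), and multiply by $\alpha=1/(8\kappa)$. ∎

### Step 3. Proof of Theorem 1

Suppose $\delta(w)\le4\Gamma$, as holds initially. Then $Z\le6\Gamma$. Since $d_i\ge1$, the point $z$ of Lemma 2 satisfies

$$\max_i|z_i-v_i|\le\frac{420\,t\Gamma}{\mu\Delta}\le\omega e^{\eta T}.$$

So Lemma 1 applies. The choices of $\eta$ and $\omega$ give

$$51\lambda\eta\,\frac{70\,tZ}{\mu\Delta}\le\frac{\alpha Z}8,\qquad 24\lambda N\omega\le\frac{\alpha\varepsilon}8\le\frac{\alpha Z}8.$$

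The next iterate therefore satisfies

$$\delta(w^+)\le(1-\alpha)\delta(w)+\alpha X+\frac{\alpha Z}2=\Big(1-\frac\alpha2\Big)\delta(w)+\frac\alpha2(3X+\varepsilon).$$

This preserves $\delta\le4\Gamma$. After $J$ iterations it gives $\delta(w)\le3X+2\varepsilon$.

Let $\Lambda$ be the logarithm in Theorem 1. Then $J=O(\kappa\Lambda)$, $t=O(\Lambda/\gamma)$, $\log(1/\eta)=O(\Lambda)$ and $T=O(\kappa^2\Lambda^2/\gamma)$. Each iteration takes $O(t+T\log(1/\eta))$ rounds, which proves the round bound. ∎

### Step 4. Proof of Theorem 2

Apply Theorem 1 with $w^\circ=\hat w$ and $\varepsilon=\mu\Delta^2/100$. Then $X=0$, so $\|w-\hat w\|\le\Delta/5$. Since $d_i\ge1$, inner edges have $|(Dw)_e|\le2\Delta/5$ and boundary edges have $|(Dw)_e|\ge3\Delta/5$. One more guess therefore gives $\mathcal S=\mathcal I$.

Each cluster now builds a breadth-first tree by flooding its smallest identifier. This takes $O(H)$ rounds, and so does each later application of $\Pi$.

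On boundary edges, replace $|x|$ by $|x|^2/(2\Delta)+\Delta/2$ when $|x|<\Delta$. On cluster-constant vectors, the new objective is convex and $\kappa\mu$-smooth. It dominates $F$ and agrees with $F$ at $\hat w$, so it inherits the growth condition. Its gradient costs $O(H)$ rounds.

By [19, Thm. 4.4], $m$ accelerated gradient steps from $c_0$ leave an objective gap of at most $2\kappa\mu\|c_0-\hat w\|^2/(m+1)^2$. Thus $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $\hat w$. Start from $\Pi w$ and restart $O(\ln(\Delta/\epsilon))$ times. ∎

## B Small and Missing Local Datasets

**Proposition 1.** *Let the $L_i$ be convex with $\beta d_i$-Lipschitz gradients. Let Assumption 2 hold with load at most $\theta<1$, and let $\max_i|\hat w_i|\le R$. Suppose that $\sum_{i\in\mathcal C}L_i$ is $\mu_0\sum_{i\in\mathcal C}d_i$-strongly convex for every cluster $\mathcal C$. Add $\frac{\beta d_i}2(|w_i|-R)_+^2$ to each local loss. Then $\hat w$ remains the solution, and Assumption 1 holds with $2\beta$ in place of $\beta$ and*

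$$\mu=\frac{\mu_0}{8+6\beta R/(\gamma(1-\theta)\lambda)}.$$

*Proof.* Let $x=w-\hat w$ and $b(x)=f(\hat w+x)-f(\hat w)-\nabla f(\hat w)\cdot x$, with the original $f$. Let $x'$ clip each $x_i$ to radius $2R$. By (2), the new objective gap satisfies

$$\delta\ge b(x)+(1-\theta)\lambda\mathrm{TV}_{\mathcal I}(x)+\frac\beta2\|x-x'\|^2.$$

By (1), $\gamma\|x'-\Pi x'\|^2\le2R\,\mathrm{TV}_{\mathcal I}(x)$. Hence

$$\|x-\Pi x\|^2\le\frac{4\delta}\beta+\frac{4R\delta}{\gamma(1-\theta)\lambda}.$$

Since $b$ is nonnegative and $\beta$-smooth,

$$\frac{\mu_0}2\|\Pi x\|^2\le b(\Pi x)\le2b(x)+\beta\|x-\Pi x\|^2.$$

Using $\mu_0\le\beta$, we get $\mu_0\|x\|^2\le4\delta+3\beta\|x-\Pi x\|^2$. This is the claim. ∎

## C Proof of Theorem 3

We may assume $\rho<1$. Put $p=2/(1+\rho)\in(1,2]$ and $\theta_p=2\sqrt p/(1+p)$, so that $\rho(\theta_p)=\rho$. The symbol $\lesssim$ hides constants independent of $N$ and $n$. For arrays, $|\cdot|_p$ is the $\ell_p$ norm of the block norms, and $|\cdot|=|\cdot|_2$.

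We use two preliminary facts. First,

$$\|y-\Pi y\|_1\le\gamma^{-1}\mathrm{TV}_{\mathcal I}(y).\tag{12}$$

For indicator functions this follows from (1), because $\|y-\Pi y\|_1=2\|y-\Pi y\|^2$. Integrating over level sets extends it to scalar functions. Averaging over one-dimensional projections extends it to vectors.

Second, define a positive semidefinite matrix $M$ by

$$\|(w,u)\|_M^2=\frac1\tau\sum_e\big(|w_{e_+}-\tau u_e|^2+|w_{e_-}+\tau u_e|^2\big).$$

The optimality conditions for $z^+=\mathcal T_\tau z$ read

$$M(z-z^+)=\big(\nabla f(w^+)+D^Tu^+,\ \nu-Dw^+\big),\tag{13}$$

where $\nu$ is normal to the capacity constraints at $u^+$. The right side is monotone in $z^+$, so $\mathcal T_\tau$ is nonexpansive in $\|\cdot\|_M$.

### C.1 The upper bound

Here $\theta<\theta_p$. Let $\mathcal U$ be the set of flows on $\mathcal I$ that respect the capacities and have the same divergence as $\hat u_{\mathcal I}$. We claim that every flow $u$ on $\mathcal I$ that respects the capacities satisfies

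$$\operatorname{dist}(u,\mathcal U)\lesssim N^{\rho/2}\,|D_{\mathcal I}^T(u-\hat u_{\mathcal I})|.\tag{14}$$

Let $u^*$ be the projection of $u$ onto $\mathcal U$, and put $b=u-u^*$. Since $\hat u_{\mathcal I}$ is strictly feasible, there are multipliers with $D_{\mathcal I}\psi=\nu-b$. Here $\nu_e$ is a nonnegative multiple of $u_e^*$ and vanishes on unsaturated edges.

Shift $\psi$ on each cluster so as to minimize $\sum_id_i|\psi_i|^{p+1}$. Then $y_i=|\psi_i|^{p-1}\psi_i$ satisfies $\Pi y=0$.

Integrating the Jacobian of $x\mapsto|x|^{p-1}x$ gives $(Dy)_e=J_e(D\psi)_e$. The matrix $J_e$ is symmetric with spectrum in $[m_e,pm_e]$, for some $0\le m_e\le(|\psi_{e_+}|+|\psi_{e_-}|)^{p-1}$. From $(J_e-m_e)(pm_e-J_e)\succeq0$ we get Kantorovich's inequality $x\cdot J_ex\ge\theta_p|x||J_ex|$. Applying it to $\nu_e$ gives

$$0=\sum_{e\in\mathcal I}(u_e^*-\hat u_e)\cdot(Dy)_e\ge\lambda\sum_{e\in\mathcal I}A_e\big[(\theta_p-\theta)|(Dy)_e|-2|J_eb_e|\big].$$

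By (12) and Hölder's inequality, $|\psi|_p^p\lesssim|\psi|_p^{p-1}|b|_p$. Hence $|\psi|\le|\psi|_p\lesssim N^{\rho/2}|b|$. Finally, $b\cdot\nu\le0$ implies $|b|^2\le|D_{\mathcal I}^Tb|\,|\psi|$. This proves (14).

Now let $\tau=1$. Let $\mathcal Z$ consist of the points $(\hat w,u)$ with $u_{\mathcal I}\in\mathcal U$ and $u=\hat u$ on $\partial\mathcal P$. By (13), every $z^*\in\mathcal Z$ satisfies $M(z-z^+)\cdot(z^+-z^*)\ge Q$, where

$$Q=(\nabla f(w^+)-\nabla f(\hat w))\cdot(w^+-\hat w)+\sum_{e\in\partial\mathcal P}(D\hat w)_e\cdot(\hat u_e-u_e^+).$$

Each boundary summand is at least $\Delta|\hat u_e-u_e^+|^2/(2\lambda A_e)$. Thus

$$Q\gtrsim|w^+-\hat w|^2+|(u^+-\hat u)_{\partial\mathcal P}|^2.$$

The first component of (13) then gives $|D_{\mathcal I}^T(u^+-\hat u)_{\mathcal I}|^2\lesssim\|z-z^+\|_M^2+Q$.

Let $E(z)=\min_{z^*\in\mathcal Z}\|z-z^*\|_M^2$. By (14) and expansion of the square,

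$$E(z^+)\lesssim N^\rho\big(\|z-z^+\|_M^2+2Q\big)\le N^\rho\big(E(z)-E(z^+)\big).$$

So $E$ contracts by a factor $1-\Omega(N^{-\rho})$ in each step. Since $E(0)\lesssim N^3$ and $|w^+-\hat w|^2\lesssim E(z)$, part (a) follows.

### C.2 The lower bounds

Now $\theta_p<\theta$. Identify $\mathbb R^2$ with $\mathbb C$ and take $\lambda=1$. The weights can be normalized afterwards, because only the products $\lambda A_e$ matter.

**Constants.** For an integer $\ell$, put

$$s=\frac{\ln2}{p\ell},\qquad q=\Big\lceil\frac{2\pi}{s\sqrt p}\Big\rceil,\qquad \varphi=\frac{2\pi}q,\qquad g=1-e^{-s+\mathrm i\varphi}.$$

Write $\operatorname{sgn}g=a+\zeta$, where $a$ is parallel and $\zeta$ is orthogonal to $2^{1/\ell}-e^{\mathrm i\varphi}$. The orthogonality says

$$\operatorname{Re}(e^{-\mathrm i\varphi}\zeta)=2^{1/\ell}\operatorname{Re}\zeta.\tag{15}$$

As $\ell\to\infty$, we have $g/s\to1-\mathrm i\sqrt p$ and $(2^{1/\ell}-e^{\mathrm i\varphi})/s\to p-\mathrm i\sqrt p$. Therefore $|a|\to\theta_p$, and

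$$\sigma:=-2\operatorname{Re}\zeta\to\frac{2(p-1)}{(1+p)^{3/2}}.$$

Fix $\ell$ so that $\frac12<|a|<\theta$, $0<\sigma<1$, $|g|\le1$ and $q\ge3$. Put $A_0=|g|/4$.

**The graph.** Take a rooted tree of depth $m\ell$. A node at depth $k<m\ell$ has two children if $\ell$ divides $k$, and one otherwise. There are $b_k=2^{\lceil k/\ell\rceil}$ nodes at depth $k$. Create nodes $(v,j)$ for all tree nodes $v$ and $j\in\mathbb Z_q$, and add:

- *spiral edges* from $(v,j)$ to $(v',j\pm1)$, of weight $A_02^{k/\ell}/b_{k+1}\in[A_0/2,A_0]$, whenever $v$ has depth $k$ and $v'$ is its child;
- an *apex*, with an edge of weight $A_0\sigma$ from each $(\text{root},j)$;
- a *hub* for each leaf $v$, with a *spoke* of weight one from each $(v,j)$;
- a bounded-degree expander with unit weights on the $2^m$ hubs [20].

Degrees are bounded and $N=\Theta(2^m)$.

To bound the spectral gap, send one unit from every non-hub node down to the hubs, splitting evenly at each level. Level sizes grow geometrically, so each edge and each hub receives $O(1)$ units. Hence, for scalar $y$ and any constant $y_0$,

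$$\sum_i|y_i-y_0|\lesssim\mathrm{TV}_{\mathcal E}(y)+\sum_{\text{hubs }i}|y_i-y_0|.$$

If $y_0$ is a median over the hubs, expansion bounds the last sum by $O(\mathrm{TV}_{\mathcal E}(y))$. Cheeger's inequality [20] now gives $\gamma\gtrsim1$ for the partition with one cluster.

**Two flows.** Put $x_{(v,j)}=e^{-sk+\mathrm i\varphi j}$ at depth $k$, and $x=0$ at the apex and hubs. Let $R=2^{m/p}/4$ and $\tilde u=\operatorname{clip}(R\,Dx)$. This flow saturates all spiral and apex edges. It equals $e^{\mathrm i\varphi j}/4$ on spokes and zero on the expander.

Define $u^\circ$ on the edges leaving $(v,j)$ as follows. On the spiral edges towards $j+1$ and $j-1$ it is $A_ee^{\mathrm i\varphi j}\zeta$ and $A_ee^{\mathrm i\varphi j}\bar\zeta$, respectively. On apex edges it is $A_0\sigma e^{\mathrm i\varphi j}$, and on spokes it is $-A_0\sigma e^{\mathrm i\varphi j}$. On the expander it is zero.

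By (15), the spiral inflow and outflow at a node of depth $k$, where present, both equal $-A_0\sigma2^{k/\ell}e^{\mathrm i\varphi j}/b_k$. The apex edges and spokes balance the first and last levels. At the apex and hubs, the sum over $j$ vanishes. Thus $D^Tu^\circ=0$.

The flow $\tilde u-u^\circ$ has load $|a|$ on spiral edges, zero on apex edges, and at most $\frac12$ on spokes.

By symmetry, $\sum_i\deg_ix_i=0$. By (12) and duality, there is a flow $u'$ with $(D^Tu')_i=\deg_ix_i$ and $|u_e'|\lesssim A_e$. Choose $\epsilon_0\in(0,\frac14]$, independent of $m$, so that $\hat u=\tilde u-u^\circ+\epsilon_0u'$ has load at most $\theta$.

**Slow motion.** The losses

$$L_i(y)=\frac{\deg_i}2|y-y^*|^2-(D^T\hat u)_i\cdot y\tag{16}$$

have the constant solution $\hat w_i=y^*$, certified by $\hat u$. Put $\xi_i(u)=D^T(\hat u-u)_i/\deg_i$. Then $\xi(\tilde u)=\epsilon_0x$, and $\mathcal T_1$ becomes

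$$2w^+-w=y^*+\xi(u),\qquad u^+=\operatorname{clip}\big(u+D\xi(u)/2\big).\tag{17}$$

The second equation is projected gradient descent with step $\frac12$ on the 2-smooth function $\Psi(u)=\frac12\sum_i\deg_i|\xi_i(u)|^2$. It is nonexpansive and does not increase $\Psi$.

Suppose for now that the first iterate is $w^1=y^*/2+Rx$, $u^1=\tilde u$. The restriction of $\epsilon_0Dx$ to the spokes has norm

$$\eta_0=\epsilon_0\sqrt q\;2^{-m\rho/2}.$$

On all other edges, $Dx$ is zero or an outward normal at $\tilde u$. Hence $|u^2-u^1|\le\eta_0/2$, and nonexpansiveness gives $|u^k-\tilde u|\le k\eta_0/2$. Expanding $\Psi(u^k)\le\Psi(\tilde u)$ yields

$$\frac12\sum_i\deg_i|\xi_i(u^k)-\epsilon_0x_i|^2\le\epsilon_0Dx\cdot(u^k-\tilde u)\le\frac{k\eta_0^2}2.$$

Let $e$ be the edge from $(\text{root},0)$ to the apex. For $k\le\epsilon_0^2/(16\eta_0^2)=\Theta(N^\rho)$, we obtain $\operatorname{Re}(D\xi(u^k))_e\ge\epsilon_0/2$. Since $(Dw^1)_e=R$, induction in (17) gives $\operatorname{Re}(Dw^k)_e\ge\epsilon_0/2$. One endpoint of $e$ therefore has error at least $\epsilon_0/4$.

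**Starting from zero.** Take $|y^*|=CR$ for a large constant $C$. Let $\chi$ be a fixed smooth function that equals one on the ball of radius $\frac12$ and vanishes outside the unit ball. Add to (16) the term

$$\deg_i\;\chi\!\Big(\frac{8(y-y^*/2)}{|y^*|}\Big)\,\big(\xi_i(0)-2Rx_i\big)\cdot(y-y^*/2).$$

All feasible flows have $|\xi_i(u)|\le2$, and $R\ge\frac14$. For large $C$, the Hessian of the added term therefore has norm at most $\deg_i/2$. The losses remain strongly convex and smooth, and the solution and its certificate are unchanged.

The first step from $(0,0)$ now gives exactly $w^1=y^*/2+Rx$ and $u^1=\operatorname{clip}(Dw^1)=\tilde u$. For $k\ge2$, the iterates of (17) satisfy

$$|w_i^k-(1-2^{-k})y^*|\le\max\{R,2\}<|y^*|/8.$$

They lie outside the support of the added term, so they are also the iterates for the modified losses. Since $|y^*|=O(N)$, this proves (b).

**Averaging and restarts.** Use (16) with $y^*=0$, and start from $z_0=(\epsilon_0x,\tilde u)$. For every $\tau$, a step from $z_0$ changes only the flows on the spokes, and $\|\mathcal T_\tau z_0-z_0\|_M\le\eta_0/\sqrt{2\tau}$. Nonexpansiveness and convexity give $\|z_k-z_0\|_M\le k\eta_0/\sqrt{2\tau}$.

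The new weight at node $i$ is a 1-Lipschitz function of $w_i-\tau(D^Tu)_i/\deg_i$. This vector is an average of the vectors $w_i\mp\tau u_e$ appearing in $\|\cdot\|_M$. The weight at node $i$ in $\mathcal T_\tau z_k$ is therefore within $k\eta_0$ of $\epsilon_0x_i$. By convexity, the same holds in $z_k$.

At a root node $|x_i|=1$ and $\hat w_i=0$. The error is thus at least $\epsilon_0/2$ for all $k\le\epsilon_0/(2\eta_0)=\Theta(N^{\rho/2})$. This proves (c). ∎
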